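\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\FB}{{\sf FB}}
\newcommand{\FIFO}{{\sf FIFO}}
\newcommand{\LIFO}{{\sf LIFO}}
\newcommand{\PS}{{\sf PS}}
\newcommand{\SRPT}{{\sf SRPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof}\ }
\newcommand{\prend}{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp distribution-free bounds for sojourn times in the M/G/1 FB queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be the stationary sojourn time in the M/G/1 queue with load $\rho<1$ under the Foreground-Background (\FB) discipline, and let $p$ be the probability that a busy period is longer than $x$. We prove that, for every service-time distribution and every $x>0$,
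\[ a_0(1-\rho)\,p/\log(e/p)\;\le\; P(V>x)\;\le\; 8p/(1-\rho), \]
where $a_0>0$ is an absolute constant. Examples show that the logarithm is needed at every load, and that for $\rho\ge 1/2$ both bounds are attained up to absolute constants. It follows that, on the logarithmic scale, \FB\ has the heaviest sojourn-time tail among work-conserving disciplines if and only if all moments of the service time are finite. For lognormal and heavy-tailed Weibull service times we also obtain $P(V>x)\sim(1-\rho)p$.
\end{abstract}

\section{Introduction}

Long sojourn times in a single-server queue occur only inside long busy periods. In this paper we determine how far apart the tails of these two quantities can be under the Foreground-Background (\FB) discipline, when nothing is assumed about the service times apart from stability.

Under \FB, also known as least attained service, the server is shared equally by the customers of minimal {\em age}, where age means service received so far. We consider the M/G/1 queue with arrival rate $\lambda$, generic service time $B>0$ and load $\rho=\lambda EB<1$. We write $V$ for the stationary sojourn time under \FB, and $L$ for the length of a busy period.

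The tail of $V$ has been studied in two separate settings. The first concerns tails of power type. Suppose that $P(B>x)$ is of intermediate regular variation and $EB^{\alpha}<\infty$ for some $\alpha>1$. Then
\begin{equation}\label{reduced}
P(V>x)\sim P(B>(1-\rho)x),\qquad x\to\infty,
\end{equation}
by work of N\'u\~nez Queija \cite{nunez} and of Nuyens, Wierman and Zwart \cite{nwz}. For regularly varying tails, a theorem of De Meyer and Teugels \cite{dmt} turns (\ref{reduced}) into $P(V>x)\sim(1-\rho)P(L>x)$; see \cite[Section 6.1]{survey}.

In the second setting $B$ has a finite exponential moment. Here Mandjes and Nuyens \cite{mn} proved that $V$ and $L$ have the same decay rate, so that
\begin{equation}\label{logeq}
\log P(V>x)\sim\log P(L>x),\qquad x\to\infty.
\end{equation}
They concluded that no work-conserving discipline has a smaller decay rate than \FB. Their theorem was extended to renewal arrivals in \cite{nwz}, and Scully and van Kreveld \cite{svk} classified a large family of age-based disciplines by decay rate. Results of this kind fix the ratio $P(V>x)/P(L>x)$ only up to a factor $e^{o(x)}$.

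Kamphorst and Zwart \cite{kz} found the heavy-traffic behaviour of the tail of $V$, under moment conditions and conditions from extreme value theory. The bounds known to us that hold for all service-time distributions concern moments. For instance, Rai, Urvoy-Keller and Biersack \cite{rai} bound the mean sojourn time of a customer with service time $\tau$ by $(2-\rho)\tau/(2(1-\rho)^2)$; see also \cite[Section 4.4]{survey}.

Our main result compares the two tails at every point, with constants that do not depend on the distribution.

\begin{theorem}\label{main}
There is an absolute constant $a_0>0$ such that in every M/G/1 \FB\ queue with $\rho<1$, for every $x>0$, and with $p=P(L>x)$,
\begin{equation}\label{bounds}
a_0\,(1-\rho)\,\frac{p}{\log(e/p)}\;\le\;P(V>x)\;\le\;\frac{8}{1-\rho}\,p .
\end{equation}
\end{theorem}

In particular, (\ref{logeq}) holds for every service-time distribution. In the light-tailed case the factor $e^{o(x)}$ lies between a multiple of $1/x$ and a constant. The next theorem shows that this is as far as one can go.

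\begin{theorem}\label{sharp}
Fix $\rho\in(0,1)$. All queues below have load $\rho$, and $p=P(L>x)$.
\begin{itemize}
\item[(a)] If $B=1$, then $\liminf P(V>x)/p\ge 1/(e(1-\rho))$ as $x\to\infty$ through the integers.
\item[(b)] There are service-time distributions $F_x$, $x>1$, on a common bounded interval, such that in the queue with distribution $F_x$ we have $p\to0$ and
\[ \limsup_{x\to\infty}\ \frac{\log(e/p)}{p}\,P(V>x)\le C(\rho)\,(1-\rho). \]
Here $C(\rho)$ is finite, and it is bounded on $[1/2,1)$.
\item[(c)] For every $\delta>0$ there is a single service-time distribution on $[1,2]$ for which $P(V>x)=O\big(p/(\log(e/p))^{1-\delta}\big)$ as $x\to\infty$.
\end{itemize}
\end{theorem}

Mandjes and Nuyens observe that their conclusion about \FB\ being the worst discipline breaks down for regularly varying service times. Theorem \ref{main} locates the boundary exactly. Call \FB\ {\em logarithmically worst} if the stationary sojourn time $V_\pi$ under every work-conserving discipline $\pi$ satisfies
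\[ \liminf_{x\to\infty}\frac{\log P(V_\pi>x)}{\log P(V>x)}\ge1 . \]

\begin{corollary}\label{worst}
In the M/G/1 queue with $\rho<1$, \FB\ is logarithmically worst if and only if $EB^k<\infty$ for all $k\geq 1$.
\end{corollary}

The inequalities behind Theorem \ref{main} also give exact asymptotics for the standard distributions that lie between the two settings above.

\begin{theorem}\label{weib}
Suppose that $\rho<1$, that all moments of $B$ are finite, and that $-\log P(B>x)$ is regularly varying with index $\beta\in[0,1)$. Then $P(V>x)\sim(1-\rho)P(L>x)$ as $x\to\infty$.
\end{theorem}

Section \ref{prel} introduces the notation and four lemmas. Theorem \ref{main} is proved in Section \ref{secmain}, and Theorem \ref{sharp} in Section \ref{secsharp}. Section \ref{secheavy} contains the proofs of Corollary \ref{worst} and Theorem \ref{weib}. In Section \ref{disc} we compare \FB\ with other disciplines.

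\section{Preliminaries}\label{prel}

Let $F$ be the distribution of $B$, and put $\nu=\lambda F$ and $\varepsilon=1-\rho$. Let $A(t)$ be the work that arrives in $(0,t]$, and let
\[ T(w)=\inf\{t\ge0:\ w+A(t)\le t\} \]
be the length of a busy period with initial work $w$. Thus $L\stackrel{d}{=}T(B)$. In an ordinary busy period, $N$ denotes the number of customers and $M$ the largest service time. We have $EN=1/\varepsilon$. If $k\ge1$ and $EB^k<\infty$, then $EN^k$ and $EL^k$ are finite; see Gut \cite[Sections 1.5 and 3.3]{gut}. By the renewal-reward theorem,
\begin{equation}\label{reward}
P(V>x)=\varepsilon\,E\,\#\{\mbox{customers in a busy period who stay longer than $x$}\}.
\end{equation}

The stationary workload $W$ has the Pollaczek--Khinchin representation
\begin{equation}\label{pk}
W\stackrel{d}{=}U_1\hat B_1+\dots+U_G\hat B_G .
\end{equation}
Here $P(G=n)=(1-\rho)\rho^n$ for $n\geq 0$, the $U_i$ are uniform on $[0,1]$, the $\hat B_i$ have the size-biased law $b\,\nu(db)/\rho$, and all these variables are independent.

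As in \cite{mn}, the {\em $\tau$-queue} is the queue with service times $B\wedge\tau$. Its characteristics carry a subscript $\tau$. A customer with service time $\tau$ leaves the \FB\ queue when the $\tau$-queue next becomes empty. Hence its sojourn time $V(\tau)$ satisfies
\begin{equation}\label{vtau}
V(\tau)\stackrel{d}{=}T_\tau(\tau+W_\tau),\qquad P(V>x)=\int P(V(\tau)>x)\,dF(\tau),
\end{equation}
with $W_\tau$ independent of $T_\tau(\cdot)$; see \cite{mn} or \cite[(2.3)]{kz}.

We shall use the following classical description of a busy period. List the customers who arrive in $(0,T(w))$ in uniformly random order. The probability that there are $n$ of them, with service times in $db_j$ and arrival times in $da_j$, is
\begin{equation}\label{density}
\frac{e^{-\lambda t}}{n!}\prod_{j=1}^n\nu(db_j)\,da_j,\qquad t=w+b_1+\dots+b_n,
\end{equation}
on the set of $(a_j)\in(0,t)^n$ for which the workload stays positive before time $t$. By the ballot theorem of Tak\'acs \cite{takacs}, that set occupies a fraction $w/t$ of the cube. So the law of the service times is
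\begin{equation}\label{ballot}
\frac{w}{t}\,\frac{e^{-\lambda t}t^n}{n!}\,\nu(db_1)\cdots\nu(db_n),\qquad n\ge0,
\end{equation}
and $T(w)=t$. Now list all customers of an ordinary busy period in random order, including the first one. By (\ref{ballot}), the probability that there are $n$ of them, with service times in $db_j$, and that customer $i$ arrived first, is
\begin{equation}\label{root}
\frac{b_i}{t}\cdot\frac{e^{-\lambda t}t^{n-1}}{\lambda\,n!}\,\nu(db_1)\cdots\nu(db_n),\qquad t=b_1+\dots+b_n .
\end{equation}

Our first lemma follows the largest customer of a busy period. Its second part uses the cyclic-shift argument that underlies the ballot theorem.

\begin{lemma}\label{largest}
For all $x>0$,
\begin{align}
P(V>x)&\ge E[M/L;\ L>x],\label{low1}\\
P(V>x)&\ge \varepsilon\,E[1-x/L;\ L>x].\label{low2}
\end{align}
\end{lemma}

\pf By (\ref{vtau}), $P(V>x)\ge\int P(T_\tau(\tau)>x)\,dF(\tau)$. If no service time exceeding $\tau$ arrives during $(0,T(\tau))$, then $T_\tau(\tau)=T(\tau)$. Hence $P(V>x)$ is at least the probability that $L>x$ and that the first service time of the busy period equals $M$. By (\ref{root}), given the service times, customer $i$ is the first with probability $b_i/L$. This proves (\ref{low1}).

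A customer with service time $M$ leaves only when the busy period ends. Condition on the randomly ordered service times $b_1,\dots,b_n$, with sum $t$, and fix $k$ with $b_k=M$. Let $R$ be the time from the arrival of customer $k$ to the end of the busy period. By (\ref{reward}), it suffices to show that $R$ is stochastically at least as large as a uniform variable on $(0,t)$. For $n=1$ we have $R=t$, so let $n\ge2$.

By (\ref{density}), the index of the first customer and the arrival times of the others have a constant density on the configurations that form a single busy period. Wrap the busy period around a circle of length $t$, and let $u_j\in(0,t)$ be the position of arrival $j\ne k$, measured from arrival $k$. Put
\[ Z(s)=\sum_{j\ne k}b_j\one(u_j<s)-s,\qquad 0<s\le t . \]
Cutting the circle at an arrival gives a single busy period precisely when $Z$ has its unique minimum there. For almost every $(u_j)$ there is exactly one such arrival. Thus, up to null sets, the map from configurations to $(u_j)\in(0,t)^{n-1}$ is a bijection, and it preserves volume. So the $u_j$ are independent and uniform, and $R$ is the minimiser of $Z$.

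Now let $Z_0(s)=Z(s)+sb_k/t$. Since $Z_0(0+)=Z_0(t)$, this is a function on the circle, with constant negative slope and with jumps $b_j$ at the points $u_j$. Its minimiser $R_0$ is almost surely unique and rotates along with the $u_j$. Hence $R_0$ is uniform on $(0,t)$. For $s<R_0$ we have $Z(s)>Z(R_0)$, and therefore $R\ge R_0$. \prend

The next lemma limits the effect of extra initial work on the tail of the busy period.

\begin{lemma}\label{super}
Fix $x>0$ and let $g(w)=P(T(w)>x)$. If $B\le\tau$ almost surely, then
\[ \rho^n\,Eg(\tau+\hat B_1+\dots+\hat B_n)\le(n+1)\,g(\tau),\qquad n\ge0 . \]
\end{lemma}

\pf Let $u(w)=g(w)/w$. By (\ref{ballot}), with $t=w+b_1+\dots+b_n$,
\[ u(w)=\sum_{n\ge0}\int\one(t>x)\,\frac{e^{-\lambda t}t^{n-1}}{n!}\,\nu(db_1)\cdots\nu(db_n). \]
Apply this formula to $u(w+b)$, and treat $b$ as one more service time. This gives
\[ \int b\,u(w+b)\,\nu(db)=\sum_{n\ge1}\int\one(t>x)\,b_n\,\frac{e^{-\lambda t}t^{n-2}}{(n-1)!}\,\nu(db_1)\cdots\nu(db_n). \]
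By symmetry, $b_n$ may be replaced by $(t-w)/n$, which is less than $t/n$. Hence $\rho\,Eu(w+\hat B_1)\le u(w)$ for all $w>0$. Iteration yields $\rho^nEu(\tau+\hat B_1+\dots+\hat B_n)\le u(\tau)$. The argument of $u$ on the left is at most $(n+1)\tau$, and the lemma follows. \prend

The bound in Lemma \ref{super} is not summable over $n$, so we also need to gain from the uniform factors in (\ref{pk}). The following is a case of Kahane's contraction principle \cite{kahane}. We include the standard proof.

\begin{lemma}\label{contr}
Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{0,1\}$. For all $b_1,\dots,b_n\ge0$ and all real $y$,
\[ P\Big(\sum U_ib_i>y\Big)\le2\,P\Big(\sum\xi_ib_i>y\Big). \]
\end{lemma}

\pf Write $\xi_i=(1+s_i)/2$ and $U_i=(1+r_is_i)/2$, where the $s_i$ are random signs and the $r_i$ are uniform on $[0,1]$, all independent. With $v=2y-\sum b_i$, we must show that $P(\sum r_is_ib_i>v)\le2P(\sum s_ib_i>v)$. For $v<0$ the right-hand side is at least 1. For $v\ge0$, condition on the $r_i$ and relabel so that $r_1\ge\dots\ge r_n\ge r_{n+1}=0$. Put $S_k=\sum_{i\le k}s_ib_i$. Then $\sum r_is_ib_i=\sum(r_k-r_{k+1})S_k$, and this can exceed $v$ only if $\max_kS_k>v$. L\'evy's inequality gives $P(\max_kS_k>v)\le2P(S_n>v)$. \prend

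Finally we need local estimates for busy periods with bounded service times. They have to hold uniformly over all distributions, whether lattice or not. Let $\mu$ be a finite non-zero measure on $(0,m]$ with $r=\int b\,\mu(db)<1$, and put
\[ h(s)=s-\int(e^{sb}-1)\,\mu(db). \]
Let $\theta>0$ be the maximiser of $h$, and let $c=h(\theta)$ and $\sigma^2=-h''(\theta)$. The function $h'$ is concave, with $h'(0)=1-r$ and $h'(\theta)=0$, and $-h''\le\sigma^2$ on $[0,\theta]$. Hence
\begin{equation}\label{cineq}
c\ge\frac{\theta(1-r)}{2}\ge\frac{(1-r)^2}{2\sigma^2}.
\end{equation}

Let $Y$ start at 0, decrease at unit rate, and jump upwards according to the L\'evy measure $e^{\theta b}\mu(db)$. Then $Y(t)$ has mean 0 and variance $\sigma^2t$. For real $w$, let $H_w(I)$ be the expected number of times $t\in I$ at which $Y(t)=-w$. Summing over the number of jumps before such a time, and using $\int e^{\theta b}\mu(db)=\mu(0,m]+\theta-c$, we get for $w\ge0$
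\[ H_w(dt)=e^{ct-\theta w}\sum_{n\ge0}\frac{e^{-\mu(0,m]t}\,t^n}{n!}\,(\delta_w*\mu^{*n})(dt). \]
If $\mu$ is the restriction of $\nu$ to $(0,m]$, then summing (\ref{root}) over $i$ gives, for $t>0$,
\begin{equation}\label{tiltL}
P(L\in dt,\ M\le m)=\frac{e^{-\gamma t}}{\lambda t}\,H_0(dt),\qquad \gamma=c+\nu(m,\infty).
\end{equation}
If moreover $B\le m$, so that $\mu=\nu$, then (\ref{ballot}) gives
\begin{equation}\label{tiltT}
P(T(w)\in dt)=\frac{w}{t}\,e^{\theta w-ct}\,H_w(dt).
\end{equation}

\begin{lemma}\label{local}
If $\sigma\sqrt z\ge50m$ and $t\ge z$, then for all $w$,
\[ H_w(t,t+z]\le\frac{240\,z}{\sigma\sqrt t},\qquad H_0(t,t+2z]\ge\frac{z}{160\,\sigma\sqrt t}. \]
\end{lemma}

\pf Put $d=\sigma\sqrt z$. Write $Y(t)$ as a sum of $n$ independent increments, apply the Berry--Esseen theorem, whose constant is less than 1, and let $n\to\infty$. Since $nE|Y(t/n)|^3\to t\int b^3e^{\theta b}\mu(db)\le m\sigma^2t$, we obtain
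\[ \sup_y\big|P(Y(t)\le y\sigma\sqrt t)-\Phi(y)\big|\le\frac{m}{\sigma\sqrt t}\le\frac1{50}\sqrt{z/t}, \]
where $\Phi$ is the standard normal distribution function. So $Y(t)$ lies in a given interval of length $d$ with probability at most $\frac12\sqrt{z/t}$. If the interval is contained in $[-d,d]$, this probability is at least $\frac15\sqrt{z/t}$. Also, $P(Y(z)\le-d)\ge\frac18$.

Let $q_w(t)$ be the probability that $Y$ visits $-w$ during $(t,t+z]$. By Kolmogorov's maximal inequality,
\[ q_w(t)\le E\min\Big\{1,\frac{d^2}{(Y(t)+w)^2}\Big\}\le\Big(1+\sum_{j\ge1}j^{-2}\Big)\sqrt{z/t}\le3\sqrt{z/t}. \]
As $Y$ has no downward jumps, a visit must occur if $Y(t)\in(-w,d-w]$ and $Y(t+z)-Y(t)\le-d$. Hence
\[ q_w(t)\ge\tfrac1{40}\sqrt{z/t},\qquad 0\le w\le d . \]
Let $\eta=H_0[0,z]$, which counts the visit at time 0 and is finite. The strong Markov property at the first visit after $t$ gives
\begin{equation}\label{visits}
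H_w(t,t+z]\le\eta\,q_w(t)\le H_w(t,t+2z].
\end{equation}

It remains to estimate $\eta$. Since $Y$ moves at unit speed between jumps, $\int_{\mathbb R}H_w(I)\,dw$ equals the length of $I$ for every interval $I\subset[0,\infty)$. Taking $I=(z,3z]$ gives $2z\ge d\eta/40$. Taking $I=(0,z]$ and using Kolmogorov's inequality again gives $z\le\eta\int\min\{1,d^2/w^2\}\,dw=4d\eta$. So $z/(4d)\le\eta\le80z/d$, and the lemma follows from (\ref{visits}). \prend

\section{Proof of the bounds}\label{secmain}

We start with the upper bound. It holds separately for each service time: the work that a customer finds on arrival changes the tail of its sojourn time by at most a factor $8/(1-\rho_\tau)$.

\begin{proposition}\label{upper}
For all $\tau>0$ and $x>0$,
\[ P(T_\tau(\tau)>x)\le P(V(\tau)>x)\le\frac{8}{1-\rho_\tau}\,P(T_\tau(\tau)>x). \]
\end{proposition}

\pf We work in the $\tau$-queue and omit the subscripts. By (\ref{vtau}), $P(V(\tau)>x)=Eg(\tau+W)$, where $g$ is the non-decreasing function of Lemma \ref{super}. This gives the first inequality.

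Let $W'$ be obtained from (\ref{pk}) by replacing each $U_i$ by $\xi_i$. By Lemma \ref{contr}, $P(W>y)\le2P(W'>y)$ for all real $y$, and hence $Eg(\tau+W)\le2Eg(\tau+W')$. The number of $i\le G$ with $\xi_i=1$ is again geometric. It equals $n$ with probability
\[ \frac{2(1-\rho)}{2-\rho}\Big(\frac{\rho}{2-\rho}\Big)^n . \]
Lemma \ref{super} now yields
\[ Eg(\tau+W)\le\frac{4(1-\rho)}{2-\rho}\sum_{n\ge0}\frac{n+1}{(2-\rho)^n}\,g(\tau)=\frac{4(2-\rho)}{1-\rho}\,g(\tau), \]
which implies the second inequality. \prend

For the lower bound, Lemma \ref{largest} offers two possibilities: the busy period contains a large customer, or it lasts well beyond $x$. The next proposition shows that, given $L>x$, one of them has a probability bounded away from zero.

\begin{proposition}\label{dich}
There is an absolute constant $a_1>0$ with the following property. Let $x>0$, $p=P(L>x)$, $z=x/\log(e/p)$ and $m=\varepsilon z/100$. Then
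\[ P(L>x,\ M>m)\ge p/2\qquad\mbox{or}\qquad P(L>x+z)\ge a_1p . \]
\end{proposition}

\pf Suppose that the first inequality fails, so that $P(L>x,\ M\le m)\ge p/2$. Let $\mu$ be the restriction of $\nu$ to $(0,m]$. It is non-zero, and $1-r\ge\varepsilon$. Note also that $z\le x$. We first check that Lemma \ref{local} applies.

On the event $\{L>x,\ M\le m\}$, no service time larger than $m$ arrives in $(0,x]$, and the smaller ones bring in more than $x-m$ work. These two events are independent. Chernoff's bound therefore gives
\begin{equation}\label{chernoff}
P(L>x,\ M\le m)\le e^{-\nu(m,\infty)x}\,e^{\theta m-cx}=e^{\theta m-\gamma x}.
\end{equation}
By (\ref{cineq}), $\theta m\le2cm/\varepsilon=cz/50\le\gamma x/2$. Thus $p/2\le e^{-\gamma x/2}$, which implies
\[ cz\le\gamma z\le2 . \]
Using (\ref{cineq}) once more, we find $\sigma^2z\ge\varepsilon^2z^2/(2cz)\ge\varepsilon^2z^2/4=(50m)^2$, as required.

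Now apply (\ref{tiltL}) and Lemma \ref{local}, first with $t=x$ and then with $t=x+z$:
\begin{align*}
P(x<L\le x+z,\ M\le m)&\le\frac{e^{-\gamma x}}{\lambda x}\cdot\frac{240\,z}{\sigma\sqrt x},\\
P(x+z<L\le x+3z,\ M\le m)&\ge\frac{e^{-\gamma x-6}}{4\lambda x}\cdot\frac{z}{160\,\sigma\sqrt{2x}}.
\end{align*}
The ratio of the two right-hand sides is an absolute constant $K$. Hence $p/2\le(K+1)P(L>x+z)$. \prend

\noindent{\bf Proof of Theorem \ref{main}}\ Since $\rho_\tau\le\rho$ and $T_\tau(\tau)\le T(\tau)$, integrating Proposition \ref{upper} with respect to $dF(\tau)$ gives the upper bound.

For the lower bound, put $\ell=\log(e/p)$, and let $z$ and $m$ be as in Proposition \ref{dich}. Suppose first that $P(L>x,\ M>m)\ge p/2$. As $\varepsilon\ge m/x$, on this event we have $M+\varepsilon(L-x)\ge mL/x$. Adding (\ref{low1}) and (\ref{low2}) gives
\[ 2P(V>x)\ge\frac mx\cdot\frac p2=\frac{\varepsilon p}{200\,\ell}. \]
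Otherwise $P(L>x+z)\ge a_1p$, and (\ref{low2}) gives
\[ P(V>x)\ge\varepsilon\,\frac{z}{x+z}\,a_1p\ge\frac{a_1\varepsilon p}{2\ell}. \]
So we may take $a_0=\min\{1/400,\ a_1/2\}$. \prend

\section{Proof of sharpness}\label{secsharp}

To come close to the lower bound, we need long busy periods in which few customers are delayed for long. The next lemma shows that the tail of $V(\tau)$ is much smaller than that of $L$ once $xE(B-\tau)^+$ is large.

In this section $B\le m$, and the parameters $h,\theta,c,\sigma$ belong to $\mu=\nu$. Those of the $\tau$-queue carry a subscript.

\begin{lemma}\label{bounded}
Let $0<\tau\le m$. If $\min\{\sigma,\sigma_\tau\}\sqrt z\ge50m$ and $x\ge z$, then $p=P(L>x)$ satisfies
\begin{equation}\label{pbounds}
\frac{z\,e^{-c(x+2z)}}{480\,\lambda\sigma x^{3/2}}\le p\le e^{\theta m-cx},
\end{equation}
and
\begin{equation}\label{ratio}
P(V(\tau)>x)\le K_\tau\,p\,\exp\big(-\lambda\theta e^{\theta\tau}\,x\,E(B-\tau)^+\big),
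\end{equation}
where
\[ K_\tau=240\cdot480\cdot\frac{\sigma}{\sigma_\tau}\cdot\frac{e^{2cz}}{1-e^{-c_\tau z}}\cdot\lambda e^{\theta_\tau\tau}(1+\theta_\tau\tau)\cdot\frac{1-\rho_\tau}{c_\tau}. \]
\end{lemma}

\pf The first inequality in (\ref{pbounds}) follows from (\ref{tiltL}) and Lemma \ref{local}, applied to $(x,x+2z]$. The second is the Chernoff bound (\ref{chernoff}).

Next apply (\ref{tiltT}) and Lemma \ref{local} to the $\tau$-queue, and sum over the intervals $(x+jz,x+(j+1)z]$, $j\ge0$. For every $w>0$ this gives
\[ P(T_\tau(w)>x)\le we^{\theta_\tau w}\,\frac{240\,z\,e^{-c_\tau x}}{\sigma_\tau x^{3/2}(1-e^{-c_\tau z})}. \]
By (\ref{pk}), $Ee^{sW_\tau}=(1-\rho_\tau)s/h_\tau(s)$ for $s$ near $\theta_\tau$. Since $h_\tau'(\theta_\tau)=0$, it follows that
\[ E\big[(\tau+W_\tau)e^{\theta_\tau(\tau+W_\tau)}\big]=e^{\theta_\tau\tau}(1+\theta_\tau\tau)(1-\rho_\tau)/c_\tau . \]
Together with (\ref{vtau}) and (\ref{pbounds}), these formulas give $P(V(\tau)>x)\le K_\tau\,p\,e^{-(c_\tau-c)x}$. Finally,
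\[ c_\tau-c\ge h_\tau(\theta)-h(\theta)=\lambda E\big[e^{\theta B}-e^{\theta(B\wedge\tau)}\big]\ge\lambda\theta e^{\theta\tau}E(B-\tau)^+ , \]
which proves (\ref{ratio}). \prend

\noindent{\bf Proof of Theorem \ref{sharp}}\ (a) Let $B=1$. By (\ref{vtau}), $V$ is stochastically at least $1+T(W)$. The variable $T(W)$ is the remaining busy period at a stationary moment, so $P(T(W)>y)=(\rho/EL)\int_y^\infty P(L>s)\,ds$. Here $EL=1/\varepsilon$. For integers $x\ge1$ we get
\[ P(V>x)\ge\rho\varepsilon\sum_{k\ge x-1}P(L>k). \]
By (\ref{root}), $P(L=k)=e^{-\rho k}(\rho k)^{k-1}/k!$. Hence $P(L>k+1)/P(L>k)$ tends to $\rho e^{\varepsilon}$, which lies in $[1-\varepsilon^2,1)$. Fatou's lemma gives
\[ \liminf_{x\to\infty}\frac{P(V>x)}{P(L>x)}\ge\frac{\varepsilon e^{-\varepsilon}}{1-\rho e^{\varepsilon}}\ge\frac1{e\varepsilon}. \]

(b) We perturb the deterministic service times of part (a). Put $\kappa=\log(1/\rho)$, $m=1+1/\kappa$ and $z=(100m)^2$. Let $U$ be uniform on $[0,1]$, let $F_x$ be the law of
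\[ B=1+X/\kappa,\qquad X=\min\{1,(xU)^{-1/2}\}, \]
and take $\lambda=\rho/EB$. Then $X\ge x^{-1/2}$, and $P(X>y)=1/(xy^2)$ for $x^{-1/2}\le y<1$.

As $x\to\infty$, the service time stays in $[1,m]$ and tends to 1 in probability. So $\lambda\to\rho$, and $h_\tau(s)$ converges to $s-\rho(e^s-1)$ together with its derivatives. The convergence is uniform in $\tau\in[1,m]$ and locally uniform in $s$. Hence, uniformly in $\tau\in[1,m]$,
\[ \theta_\tau\to\kappa,\qquad c_\tau\to c_0:=\kappa-1+e^{-\kappa},\qquad\sigma_\tau\to1,\qquad\rho_\tau\to\rho . \]
The case $\tau=m$ covers $\theta$, $c$ and $\sigma$. Thus Lemma \ref{bounded} applies for large $x$. By (\ref{pbounds}), $\log(e/p)\sim c_0x$. Since $\rho e^{\kappa m}=e$, we also have
\[ \limsup_{x\to\infty}\sup_{1\le\tau\le m}K_\tau\le K(\rho)\,\frac{\varepsilon}{c_0},\qquad K(\rho)=240\cdot480\,e\,(2+\kappa)\,\frac{e^{2c_0z}}{1-e^{-c_0z}}. \]

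Let $\tau=1+y/\kappa$ with $x^{-1/2}\le y\le1$. Then $xE(B-\tau)^+=(1/y-1)/\kappa$, and $\lambda\theta e^{\theta\tau}\ge\lambda\theta e^\theta\ge\kappa/2$ for large $x$. Integrate (\ref{ratio}) with respect to $dF_x(\tau)$ and use $1/X\ge\sqrt{xU}$. This gives
\[ \frac{P(V>x)}{p}\le\sup_\tau K_\tau\cdot\sqrt e\int_0^\infty e^{-\sqrt{xu}/2}\,du=\sup_\tau K_\tau\cdot\frac{8\sqrt e}{x}. \]
So the claim holds with $C(\rho)=8\sqrt e\,K(\rho)$.

If $\rho\ge1/2$, then $\kappa\le\log2$ and $\kappa^2/3\le c_0\le\kappa^2/2$. Therefore $c_0z=10^4(1+\kappa)^2c_0/\kappa^2$ lies between two positive absolute constants, and $C(\rho)$ is bounded on $[1/2,1)$.

(c) Fix an integer $k\ge1/\delta$, let $P(B>2-s)=s^k$ for $0\le s\le1$, and take $\lambda=\rho/EB$. The parameters of the $\tau$-queue are positive and continuous in $\tau\in[1,2]$. So Lemma \ref{bounded} applies with $m=2$ and a fixed $z$, and $K_\tau$ is bounded. For $\tau=2-s$ we have $E(B-\tau)^+=s^{k+1}/(k+1)$. Hence
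\[ \frac{P(V>x)}{p}\le\sup_\tau K_\tau\int_0^1\exp\Big(-\frac{\lambda\theta xs^{k+1}}{k+1}\Big)ks^{k-1}\,ds=O\big(x^{-k/(k+1)}\big). \]
By (\ref{pbounds}), $\log(e/p)\sim cx$, and the claim follows. \prend

\section{Proofs for heavy tails}\label{secheavy}

In this section $F$ is fixed, $\bar F(x)=P(B>x)$ and $p=P(L>x)$.

\medskip
\noindent{\bf Proof of Corollary \ref{worst}}\ Suppose that all moments of $B$ are finite. Then so are all moments of $N$. Under a work-conserving discipline, a customer who stays longer than $x$ belongs to a busy period longer than $x$. By the renewal-reward theorem and H\"older's inequality,
\[ P(V_\pi>x)\le\varepsilon\,E[N;\ L>x]\le(EN^k)^{1/k}\,p^{1-1/k},\qquad k>1 . \]
Theorem \ref{main} gives $\log p\sim\log P(V>x)$. Letting $k\to\infty$ shows that \FB\ is logarithmically worst.

Now suppose that $\alpha=\sup\{k:EB^k<\infty\}$ is finite. Then $\alpha\ge1$, and along some sequence $x_n\to\infty$ we have $\bar F(2x_n)\ge x_n^{-\alpha-o(1)}$. By (\ref{pk}),
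\[ P(V_{\FIFO}>x_n)\ge P(W>x_n)\ge\lambda E(B-x_n)^+\ge\lambda x_n\bar F(2x_n)\ge x_n^{1-\alpha-o(1)}. \]
On the other hand, $EL^k$ is finite for $k=1$ and for $1\le k<\alpha$. Theorem \ref{main} and Markov's inequality give $P(V>x)\le x^{-\alpha+o(1)}$. So for $\pi=\FIFO$ the lower limit in the definition is at most $(\alpha-1)/\alpha<1$. \prend

For Theorem \ref{weib} we show that, given $L>x$, the largest service time is unlikely to be much smaller than $\varepsilon L$. Logarithmic estimates suffice for this. Write $\Lambda=-\log\bar F$, and recall that $L_m$ is the busy period of the $m$-queue.

\begin{lemma}\label{trunc}
Under the assumptions of Theorem \ref{weib}, $\log p\ge-(\varepsilon^\beta+o(1))\Lambda(x)$. Moreover, for each $a\in(0,\varepsilon)$ there is a $\delta>0$ such that, for all large $x$,
\[ P(L_{ax}>x)\le\exp\big(-(\varepsilon^\beta+2\delta)\Lambda(x)\big). \]
\end{lemma}

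\pf For $a'>\varepsilon$ we have $p\ge\bar F(a'x)P(T(a'x)>x)$. The last factor tends to 1, because $T(w)/w\to1/\varepsilon$ almost surely. Letting $a'\downarrow\varepsilon$ proves the first claim.

Let $m=ax$, $\zeta\in(0,1)$ and $s=(1-\zeta)\Lambda(m)/m$, so that $s\to0$. Put $I=\int_0^me^{sb}\bar F(b)\,db$. Then $Ee^{s(B\wedge m)}=1+sI$, and Chernoff's bound gives
\[ P(L_m>x)\le P(B\wedge m+A_m(x)>x)\le(1+sI)\,e^{-sx(1-\lambda I)}. \]
By Potter's bounds \cite[Theorem 1.5.6]{bgt}, there is a $b_0$ such that $\Lambda(m)/m\le(1+\zeta)\Lambda(b)/b$ whenever $b_0\le b\le m$. For such $b$ we have $e^{sb}\bar F(b)\le\bar F(b)^{\zeta^2}$. This bound is integrable, since all moments of $B$ are finite. By dominated convergence, $\lambda I\to\rho$. Hence
\[ \log P(L_{ax}>x)\le-\big((1-\zeta)\,\varepsilon a^{\beta-1}+o(1)\big)\Lambda(x). \]
As $a<\varepsilon$ and $\beta<1$, we have $\varepsilon a^{\beta-1}>\varepsilon^\beta$. It remains to take $\zeta$ small. \prend

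\noindent{\bf Proof of Theorem \ref{weib}}\ Let $a\in(0,\varepsilon)$, $q>1$ and $x_j=q^jx$. If $x_j<L\le x_{j+1}$ and $M\le aL/q$, then $M\le ax_j$, and so $L_{ax_j}=L>x_j$. Since all moments are finite, $\delta\Lambda(y)\ge\log y$ for large $y$. Lemma \ref{trunc} now gives
\[ P(L>x,\ M\le aL/q)\le\sum_{j\ge0}P(L_{ax_j}>x_j)\le e^{-(\varepsilon^\beta+\delta)\Lambda(x)}\sum_{j\ge0}\frac1{x_j}=o(p). \]
By (\ref{low1}), $\liminf P(V>x)/p\ge a/q$. Letting $a\uparrow\varepsilon$ and $q\downarrow1$ proves the lower bound.

For the upper bound put $m=3\varepsilon x/4$. By Proposition \ref{upper} and Lemma \ref{trunc}, the customers with service time at most $m$ contribute
\[ \int_{(0,m]}P(V(\tau)>x)\,dF(\tau)\le\frac8\varepsilon\,P(L_m>x)=o(p) \]
to $P(V>x)$. Let $J$ be the number of service times larger than $m$ in a busy period. As in (\ref{reward}), the remaining customers contribute at most
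\[ \varepsilon\,E[J;\ L>x]\le\varepsilon p+E(J-1)^+ . \]
Let $B_1,B_2,\dots$ be the service times in order of arrival. The event $\{N\ge i,\ \max_{j<i}B_j>m\}$ is independent of $B_i$. Summing over $i$ gives $E(J-1)^+\le\bar F(m)E[N;\ M>m]$. Also $P(M>m)\le EJ=\bar F(m)/\varepsilon$. By the Cauchy--Schwarz inequality, $E(J-1)^+=O(\bar F(m)^{3/2})$. Since $\frac32(\frac34)^\beta>1$, this is $o(p)$ by Lemma \ref{trunc}. \prend

\section{Discussion}\label{disc}

Under preemptive \LIFO, a customer with service time $\tau$ stays for a time $T(\tau)$, and the unconditional sojourn time is distributed as $L$. Theorem \ref{main} is therefore also a comparison of two disciplines. By Proposition \ref{upper}, changing from \LIFO\ to \FB\ multiplies the probability of missing a deadline by at most $8/(1-\rho)$, whatever the deadline and the customer's service time. By the lower bound in (\ref{bounds}), the change divides the overall probability $p$ of missing it by at most a constant times $\log(e/p)/(1-\rho)$.

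The other classical disciplines do not satisfy (\ref{bounds}). With deterministic service times, the decay rates under \FIFO\ and \PS\ are strictly larger than that of $L$; see \cite{mn,mz}. In that case \SRPT\ coincides with \FIFO. So the lower bound fails for all three.

Theorem \ref{weib} also shows how far (\ref{reduced}) extends. The relation $(1-\rho)P(L>x)\sim P(B>(1-\rho)x)$ is known to hold for lognormal service times and for Weibull service times with shape parameter below $1/2$; see \cite{bdk,jm}. It fails for shape parameters between $1/2$ and 1, where the correct asymptotics are given by Denisov and Shneer \cite{ds}. By Theorem \ref{weib}, formula (\ref{reduced}) holds in the first case and fails in the second, while $P(V>x)\sim(1-\rho)P(L>x)$ holds in both.

We have not tried to optimise the absolute constants. Nor have we determined the best dependence of the lower bound on $\rho$ as $\rho\to0$. The proofs use Poisson arrivals through (\ref{pk}) and (\ref{ballot}), and we leave open which form the bounds take for renewal arrivals.

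\end{document}
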